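# The Price of Simple Paths: A Tight $m\ln m$ Regret Gap in Stochastic Reset Pathfinding

Claude

*Autonomous unpublished manuscript*

## Abstract

In Stochastic Reset Pathfinding (SRP), an agent repeatedly tries to cross a directed graph with unknown edge reliabilities and restarts after each failure. Sharon and Zhang show that the optimal policy is a simple path, and accordingly treat SRP as a cascading bandit over simple paths. We determine what this reduction costs a learner. On graphs with $m$ edges, forbidding routes that revisit a node multiplies the optimal coefficient of $\ln T$ in the regret by $(1+o(1))\,m\ln m$ in the worst case. The leading constant is exact. The gap already appears at horizon $m^2$, with constant edge probabilities and fewer than $m$ simple paths. There, an agent that uses loops has bounded regret, while every simple-path agent with the same worst-case guarantee has regret $\Omega(m\ln m)$. The matching upper bound rests on a path-level regret lower bound that holds on every instance, even for closed-loop agents. We also show that the optimal simple-path coefficient is NP-hard to approximate within a factor $o(m)$.

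## 1 Introduction

When a packet or payment is lost on an unreliable link, the sender must start again. Sharon and Zhang [1] model this as *Stochastic Reset Pathfinding* (SRP). Their starting point is that deleting a cycle from a route makes it more reliable, so the optimal policy is a simple path [1, Lemma 1]. On this basis they set closed-loop methods aside and study SRP as a combinatorial cascading bandit (CCB) [2] whose actions are the simple paths. Their algorithms PathUCB and PathTS, and their path-level regret bound, all work within this reduction.

Their lemma is correct, and it identifies the right benchmark. A learner, however, also needs evidence that the other routes are worse, and a route with a cycle may collect that evidence much more cheaply. We ask how much regret can be saved by leaving the reduction, and answer the question up to a factor $1+o(1)$.

- **A separation.** We construct a graph, the *funnel*, on which a short test using loops has bounded regret at any fixed polynomial horizon. At horizon $m^2$, simple-path agents with the same worst-case guarantee have regret $\Omega(m\ln m)$ (Theorem 5).
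- **Path-level bounds on every instance.** We define an explicit quantity $H$, the cost of ruling out the hardest detour from an optimal path. With or without loops, the optimal coefficient of $\ln T$ lies between $H/((1+o(1))\ln L)$ and $mH$, where $L$ is the maximum path length (Theorem 9).
- **The exact price.** The funnel attains both ends at once, so the price of the reduction is $(1+o(1))\,m\ln m$ (Theorem 10).
- **Hardness.** Unless P = NP, no polynomial-time computable formula tracks the optimal simple-path coefficient within a factor $o(m)$ (Theorem 11).

## 2 Problem Formulation

An SRP environment consists of a known directed graph $G=(V,E)$ with $m$ edges, known nodes $v_s\ne v_g$, and unknown success probabilities $p=(p_e)_{e\in E}$. Let $\Psi\neq\emptyset$ be the set of simple paths from $v_s$ to $v_g$, and let $L$ be their maximum length. We keep the assumption of [1].

**Assumption 1.** For a known $p_{\min}>0$, the vector $p$ lies in $\Theta=[p_{\min},1)^E$.

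**Dynamics and feedback.** A *walk* $\gamma=(e_1,e_2,\dots)$ is a finite or infinite sequence of consecutive edges starting at $v_s$. In each episode the agent follows a walk until it ends or an edge fails. Every attempt on $e$ succeeds independently with probability $p_e$, and the agent sees the outcomes of its attempts. Position $i$ is reached with probability $Q_i(\gamma)=\prod_{j<i}p_{e_j}$. The reliability $P(\gamma)$ is $\prod_i p_{e_i}$ if $\gamma$ is finite and ends at $v_g$, and is $0$ otherwise.

**Definition 1 (Agents).** A *walk agent* may choose any walk in each episode. A *path agent* must choose from $\Psi$. Agents may randomize and may know the horizon $T$.

Path agents are the learners of [1]. Walk agents include all closed-loop learners, because an episode that is still running has seen only successes.

**Objective.** Let $p^*=\max_{\pi\in\Psi}P(\pi)$ and $\Delta(\gamma)=p^*-P(\gamma)$. The regret is $R_p(T)=\mathbb E_p\sum_{t\le T}\Delta(\gamma_t)$. Under another vector $q$, we write $P_q$, $p^*(q)$ and $R_q$. An agent is *consistent* if $R_q(T)=o(T^\xi)$ for all $q\in\Theta$ and $\xi>0$.

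**Definition 2 (Price of Simple Paths).** Let $c_{\rm path}$ and $c_{\rm walk}$ be the infima of $\limsup_T R_p(T)/\ln T$ over consistent path agents and consistent walk agents, respectively. Define
$$\mathrm{Price}(m)=\sup\ c_{\rm path}/c_{\rm walk},$$
where the supremum is over environments with at most $m$ edges and $c_{\rm walk}>0$.

### 2.1 Structural Properties of the Regret Constants

Let $\Psi^*$ be the set of optimal paths, and let $V^*$ and $E^*$ be the nodes and edges that lie on them. A walk that repeats a node has reliability at most $p^*\max_e p_e$. Hence the walks of gap zero are exactly the paths in $\Psi^*$, and all other gaps are bounded away from zero.

Write $\mathrm{kl}$ for the Bernoulli relative entropy. The *alternatives* to $p$, and the information that a walk gives against one of them, are
$$\mathrm{Alt}=\{q\in\Theta:\ q=p\text{ on }E^*,\ p^*(q)>p^*\},\qquad K_\gamma(q)=\sum_iQ_i(\gamma)\,\mathrm{kl}(p_{e_i},q_{e_i}).$$
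The next two lemmas adapt standard arguments [7, 8, 9] to this setting.

**Lemma 1 (Necessary Exploration).** Let $q\in\mathrm{Alt}$. Let $\Delta_0>0$ be a lower bound on $p^*(q)-p^*$ and on every nonzero gap available to the agent. Then
$$\mathbb E_p\sum_{t\le T}K_{\gamma_t}(q)\ \ge\ \ln\frac{\Delta_0T}{4\,(R_p(T)+R_q(T))}.$$
For a consistent agent, the right side is at least $(1-o(1))\ln T$.

*Proof.* By the chain rule, the left side is the relative entropy $D$ between the laws of the history under $p$ and $q$. Let $A$ be the event that paths in $\Psi^*$ are played at most $T/2$ times. Then $R_p\ge\frac12\Delta_0T\Pr_p(A)$ and $R_q\ge\frac12\Delta_0T\Pr_q(A^c)$. Now apply the Bretagnolle–Huber inequality $\Pr_p(A)+\Pr_q(A^c)\ge e^{-D}/2$ [15, Theorem 14.2]. ∎

**Lemma 2 (Sufficient Exploration).** Suppose weights $\eta_\pi\ge0$ on $\Psi\setminus\Psi^*$ satisfy $\sum_\pi\eta_\pi K_\pi(q)\ge1$ for all $q\in\mathrm{Alt}$. Then $c_{\rm path}\le\sum_\pi\eta_\pi\Delta(\pi)$.

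The proof is in Appendix A. As a fallback agent we use UCB1 [14] with the simple paths as arms. Its regret is $O(\ln T)$ on each fixed instance, and $O(\sqrt{|\Psi|T\ln T}+|\Psi|)$ uniformly.

## 3 Related Work

**Combinatorial cascading bandits.** Kveton et al. [2] introduced CCB. Wang and Chen [3] removed the dependence of the regret on the smallest observation probability. Liu et al. [4] reduced the dependence on the action length to polylogarithmic, and Vial et al. [5] obtained near-minimax rates for ranked lists. Sharon and Zhang [1] bound the regret of PathUCB by a sum over paths with leading terms of order $C(\pi)^2\ln T/\Delta(\pi)$, where $C(\pi)\ge1$ is their path complexity. These works keep the action set fixed. Our lower bound for path agents applies to any algorithm run on $\Psi$.

**Source routing and hop-by-hop routing.** The closest earlier question is due to Talebi et al. [6]. In their model a failed transmission leaves the packet in place, and the cost is additive delay. They show that hop-by-hop decisions have the same optimal regret coefficient as source routing with per-link feedback [6, Theorem 4.3]. Under resets, we find that the corresponding ratio can be $(1+o(1))\,m\ln m$. We know of no earlier bound on this ratio for SRP.

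**Instance-optimal exploration.** Optimal coefficients of $\ln T$ go back to Lai and Robbins [7] and Graves and Lai [8]. Lemma 2 uses the test-then-commit scheme of Dong and Ma [9]. It is well known that suboptimal actions can be worth playing for their information; see Lattimore and Szepesvári [10]. What is new here is the exact size of that effect for loops. For Markov decision processes, Tirinzoni et al. [11] and Boone and Maillard [12] give lower bounds in the form of optimization problems, and [12] studies their computational hardness. Cuvelier et al. [13] solve the Graves–Lai problem in polynomial time for Gaussian semi-bandits on acyclic graphs.

## 4 A Loop-Probing Approach for SRP

### 4.1 The Funnel

Fix integers $B\ge4$, $N\ge2$ and $k\ge24\ln B$. Put $\varepsilon=p_{\min}=B^{-3}$ and $\omega=1-B^{-2}$.

First build a tree with $N$ leaves, level by level. A level with $j\ge2$ nodes receives $\lceil j/B\rceil$ parents, each with between $1$ and $B$ children. Direct all edges toward the root $u_1$. All leaves have the same depth. Level sizes at least halve, so the tree has at most $2N$ edges and height at most $\log_2N$.

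Next add a junction $z$, hubs $x_1,\dots,x_B$, and nodes $u_2,\dots,u_k$. Write $u_{k+1}=z$. The edges are as follows.

| Edges | Probability |
|---|---|
| $(v_s,z)$ | $1/B$ |
| $(z,v_g)$, and $(v_s,x_j)$ for each hub | $\omega$ |
| $n=BN$ *entry edges*, one from each hub to each leaf | $\varepsilon$ |
| tree edges | $\varepsilon$ |
| *chain edges* $(u_i,u_{i+1})$, $1\le i\le k$ | $\varepsilon$ |
| *return edges* $(z,u_i)$, $1\le i\le k$ | $\omega$ |

Thus
$$m\le(B+2)N+2k+B+2,\qquad L\le k+\log_2N+3. \tag{1}$$

There are $n+1$ simple paths. The optimal one is $\pi^*=(v_s,z,v_g)$, with $p^*=\omega/B$. Each entry edge $f$ determines one other path $\pi_f$, which runs through the tree and the whole chain. Since $P(\pi_f)\le\omega\varepsilon$, we have $\Delta(\pi_f)\ge\omega p^*$.

All rivals of $\pi^*$ share the chain, but a path agent rarely gets far enough to see it. It must therefore reject the rivals essentially one at a time. A walk agent can enter the chain from $z$ and reject them all together, which saves a factor $n$.

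The walk agent can also enter at a random position. On a competitive chain, a random edge fails with probability $O(1/k)$. Each observed failure therefore carries about $\ln k$ units of evidence, which saves a further factor $\ln k$.

### 4.2 LoopTest

Put $\zeta=(3\ln B)/k\le1/8$ and $T_0=\lceil5B\ln T\rceil$.

> **Algorithm 1: LoopTest**
>
> 1. Set $Z=1$ and draw $i$ uniformly from $\{1,\dots,k\}$.
> 2. For at most $T_0$ episodes:
>    - Play the walk $(v_s,z,u_i,u_{i+1},\dots,u_k,z,v_g)$.
>    - If $(u_i,u_{i+1})$ was attempted, multiply $Z$ by $1/(2\zeta)$ if it failed and by $1/2$ if it succeeded, and then redraw $i$. Otherwise keep $Z$ and $i$.
>    - If $Z\ge T$, commit to $(v_s,z,v_g)$ for all remaining episodes.
> 3. If no commitment was made, run UCB1 on $\Psi$.

These walks visit one node twice and repeat no edge. The separation therefore does not rely on resampling an edge within an episode.

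## 5 Theoretical Analysis

### 5.1 Regret on the Funnel

**Lemma 3 (Regret of LoopTest).** Let $\mu=(1-\varepsilon)\ln(1/\zeta)-\ln2$ and $T\ge2$. On the funnel instance, LoopTest satisfies
$$R_p(T)\le\frac{\ln T}{\mu}+3.$$
For every $q\in\Theta$ on the same graph, its regret exceeds that of UCB1 by at most $T_0+1$. In particular, $c_{\rm walk}\le1/\mu$.

*Proof.* **Arbitrary $q$.** The test costs at most $T_0$. Committing costs nothing unless $\pi^*$ is suboptimal under $q$, so suppose some $\pi_f$ is better. Both paths end with $(z,v_g)$, and hence
$$\prod_iq_{(u_i,u_{i+1})}>q_{(v_s,z)}\ge B^{-3}.$$
This gives $\sum_i(1-q_{(u_i,u_{i+1})})\le3\ln B$, so a uniformly chosen chain edge fails with probability at most $\zeta$.

The index $i$ is redrawn only after its edge is attempted, so successive updates of $Z$ use independent uniform indices. Each update multiplies $Z$ by a factor of mean at most $\zeta/(2\zeta)+1/2=1$. By Ville's inequality for nonnegative supermartingales, the agent commits with probability at most $1/T$. This adds at most $1$ to the regret.

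**The instance $p$.** Each test episode reaches its chain edge with probability $\omega/B=p^*$. The per-episode multipliers $W$ of $Z$ are therefore i.i.d., with $\mathbb E\ln W=p^*\mu$. Also $\mu\ge\frac12\ln(1/\zeta)$, since $\zeta\le1/8$ and $\varepsilon\le1/64$.

Let $\tau\le T_0$ be the length of the test. When it ends, $Z\le T/\zeta$, so Wald's identity gives $p^*\mu\,\mathbb E\tau\le\ln T+\ln(1/\zeta)$. The test thus costs at most $p^*\mathbb E\tau\le(\ln T)/\mu+2$.

Finally,
$$\mathbb E[1/W]\le1-p^*+2p^*(\zeta+\varepsilon)\le1-p^*/2.$$
By Markov's inequality, Step 3 is reached with probability at most $Te^{-p^*T_0/2}\le1/T$. This adds at most $1$. ∎

For the lower bound, define
$$\kappa_B=\frac1{B-3}+\frac{B^2\ln B}{(B^2-1)^2},\qquad \lambda_B=\frac{\omega^2}{B\kappa_B}.$$
Note that $\lambda_B\to1$ as $B\to\infty$.

**Lemma 4 (Regret of Path Agents).** There are $n$ vectors $q^f\in\Theta$ with the following property. For any path agent on the funnel, let $\bar R(T)$ be its largest regret over $p$ and these vectors. Then
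$$R_p(T)\ge\lambda_B\,n\,\ln\frac{T}{9B^2\bar R(T)}.$$
In particular, $c_{\rm path}\ge\lambda_Bn$.

*Proof.* Number the edges of probability $\varepsilon$ along $\pi_f$ as $j=0,1,\dots$, starting from $f$. An edge has the same number on every simple path that contains it. Define $q^f$ by raising edge $0$ of $\pi_f$ to $1/(B-2)$ and each edge $j\ge1$ of $\pi_f$ to $1-B^{-j}$. Then
$$P_{q^f}(\pi_f)\ge\frac{\omega^2}{B-2}\Big(1-\frac1{B-1}\Big)=\frac{\omega^2}{B-1}=\Big(1+\frac1B\Big)p^*.$$
So $q^f\in\mathrm{Alt}$, and Lemma 1 applies with $\Delta_0=p^*/B\ge8/(9B^2)$.

Playing $\pi^*$ gives no information against any $q^f$. Consider a suboptimal path $\pi$. Its edge number $j$ is reached with probability at most $\varepsilon^j$, and is altered in at most $B^j$ of the vectors $q^f$. Using $\mathrm{kl}(x,x')\le\ln\frac1{1-x'}$ for $x\le x'$, we get
$$\sum_fK_\pi(q^f)\le\ln\frac{B-2}{B-3}+\sum_{j\ge1}(B\varepsilon)^j\,j\ln B\le\kappa_B. \tag{2}$$

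Let $M$ be the number of suboptimal plays. Summing Lemma 1 over $f$ gives
$$\kappa_B\,\mathbb E_pM\ge n\ln\frac T{9B^2\bar R(T)}.$$
The claim follows from $R_p(T)\ge\omega p^*\,\mathbb E_pM$. ∎

**Theorem 5 (Finite-Horizon Separation).** For arbitrarily large $m$, there is an environment with $m$ edges, fewer than $m$ simple paths, all $p_e\in\{\frac1{64},\frac14,\frac{15}{16}\}$, and all nonzero path gaps above $1/5$, such that at $T=m^2$:

1. LoopTest has $R_p(T)\le6$ and $\sup_qR_q(T)=O(\sqrt{mT\ln T})$.
2. Every path agent with $\sup_qR_q(T)=O(\sqrt{mT\ln T})$ has $R_p(T)=\Omega(m\ln m)$.

*Proof.* Take the funnel with $B=4$ and $N=k\to\infty$. Then $\omega p^*>1/5$, $n=\Theta(m)$ and $\mu=(\frac{63}{64}-o(1))\ln m$. Lemma 3 gives the first claim. Lemma 4 gives the second, since $T/\bar R(T)=\Omega(\sqrt{m/\ln m})$. ∎

### 5.2 Path-Dependent Bounds on Every Instance

We now fix an arbitrary environment. Ties between optimal paths are allowed.

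Let $S(v)$ be the largest reliability of a path from $v$ to $v_g$, with $S(v_g)=1$. If an optimal path visits $a$, then its suffix from $a$ has reliability $S(a)$ and its prefix has reliability $p^*/S(a)$. Otherwise, replacing the suffix would give a walk better than $p^*$. In particular, $p_e=S(a)/S(b)$ for each $e=(a,b)\in E^*$, and $S$ strictly increases along optimal paths.

**Definition 3 (Detour).** A *detour* $\delta$ is a simple path from a node $a\in V^*$ to a node $b\in V^*$ with $S(a)<S(b)$, having no edge in $E^*$ and no interior node in $V^*$. Put
$$r_\delta=\prod_{e\in\delta}p_e,\qquad r^*_\delta=\frac{S(a)}{S(b)},\qquad Q_\delta=\frac{p^*}{S(a)}.$$

Extend $\delta$ to a route $\pi_\delta$ by adding the prefix of an optimal path up to $a$ and the suffix of an optimal path from $b$. This route is simple, because $S\le S(a)$ on the prefix and $S\ge S(b)$ on the suffix. It has an edge outside $E^*$, so it is suboptimal:
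$$\Delta(\pi_\delta)=Q_\delta\,(r^*_\delta-r_\delta)\,S(b)>0.$$

For $0<x<x'<1$, let $\chi(x,x')=\mathrm{kl}(x,x')/(x'-x)$, and set $\chi(x,x)=0$. This is the slope of a chord drawn from the minimum of the strictly convex function $\mathrm{kl}(x,\cdot)$. Hence $\chi(x,\cdot)$ is a continuous increasing bijection from $[x,1)$ to $[0,\infty)$.

**Definition 4 (Detour Complexity).** Put
$$h(\delta)=\frac{\Delta(\pi_\delta)}{Q_\delta\,\mathrm{kl}(r_\delta,r^*_\delta)}=\frac{S(b)}{\chi(r_\delta,r^*_\delta)},\qquad H=\max_\delta h(\delta),$$
with $H=0$ if there is no detour.

Thus $h(\delta)$ is the Lai–Robbins cost of testing $\delta$ as a single arm.

**Lemma 6 (One Detour per Edge Suffices).** $c_{\rm path}\le mH$.

*Proof.* Write $Q_e(\pi)$ for the probability of reaching $e$ along $\pi$. For each edge $e$ that lies on a detour, choose a detour $\delta(e)\ni e$ maximizing $Q_e(\pi_\delta)/\Delta(\pi_\delta)$. Add weight $H/\Delta(\pi_{\delta(e)})$ to the path $\pi_{\delta(e)}$. The resulting weights $\eta$ have total cost at most $mH$. We check the hypothesis of Lemma 2.

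Let $q\in\mathrm{Alt}$, and cut a $q$-optimal path at its nodes in $V^*$. Assign the ratio $S(a)/S(b)$ to a piece running from $a$ to $b$. These ratios multiply to $p^*<p^*(q)$, so some piece $\delta$ has $q$-reliability greater than its ratio. This forces $S(a)<S(b)$. A piece that contains an edge of $E^*$ consists of that edge alone, and its $q$-reliability equals its ratio. So $\delta$ is a detour, and $\prod_{e\in\delta}q_e>r_\delta^*>r_\delta$. Therefore
$$\sum_\pi\eta_\pi K_\pi(q)\ \ge\ \frac H{\Delta(\pi_\delta)}\sum_{e\in\delta}Q_e(\pi_\delta)\,\mathrm{kl}(p_e,q_e)\ \ge\ \frac{H\,Q_\delta\,\mathrm{kl}(r_\delta,r^*_\delta)}{\Delta(\pi_\delta)}=\frac H{h(\delta)}\ge1.$$
The first inequality uses the choice of $\delta(e)$. The second applies the data-processing inequality to the event that an attempt on $\delta$ succeeds. ∎

The lower bound needs to control how $\chi$ changes when edges are placed in series. Define
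$$\Lambda(L)=\ln L+\ln(\ln L+4)+8.$$

**Lemma 7 (Series Composition).** Let $1\le\ell\le L$ and $0<p_i<q_i<1$ for $1\le i\le\ell$. Suppose $y_0,\dots,y_\ell$ satisfy $\chi(p_i,q_i)=y_i$ and $y_{i-1}=q_iy_i$ for $1\le i\le \ell$. Then, with $r=\prod_ip_i$ and $\tilde r=\prod_iq_i$,
$$y_\ell\le\Lambda(L)\,\chi(r,\tilde r).$$

*Proof.* For $x<x'$, put $\alpha=\ln\frac{x'}x$ and $\beta=\ln\frac{1-x}{1-x'}$. We have $\mathrm{kl}(x,x')=(1-x)\beta-x\alpha$ and $x'-x=x(e^\alpha-1)=(1-x)(1-e^{-\beta})$. Hence
$$\chi(x,x')=\frac\beta{1-e^{-\beta}}-\frac\alpha{e^\alpha-1}.$$
The first fraction lies between $\max\{\beta,1+\beta/2\}$ and $1+\beta$. The second lies between $\max\{0,1-\alpha\}$ and $2/(2+\alpha)$. It follows that
$$\max\Big\{\frac{\alpha+\beta}{2+\alpha+\beta},\ \beta-1\Big\}\le\chi(x,x')\le\min\{\alpha+\beta,\ \beta+1\}. \tag{3}$$

From now on, $\alpha_i,\beta_i$ refer to the pair $(p_i,q_i)$, and $\alpha,\beta$ refer to $(r,\tilde r)$. Write $y=y_\ell$ and $J=\ln L+4$, so that $\Lambda(L)=J+\ln J+4$.

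**Case $y\le J+\ln J$.** The weights
$$\nu_i=\frac{(1-q_i)\prod_{j>i}q_j}{1-\tilde r}=\frac{y_i-y_{i-1}}{y-y_0}$$
are positive and sum to $1$. Multiply the identity $1-r=\sum_i(1-p_i)\prod_{j>i}p_j$ by $e^\alpha/(1-\tilde r)$. By (3) and Jensen's inequality,
$$e^{\alpha+\beta}=\sum_i\nu_i\exp\Big(\beta_i+\sum_{j\le i}\alpha_j\Big)\ge\sum_i\nu_ie^{y_i}\ge\exp\Big(\sum_i\nu_iy_i\Big).$$
Since $\sum_i(y_i-y_{i-1})y_i\ge(y^2-y_0^2)/2$, this gives $\alpha+\beta\ge y/2$. By (3) again, $\chi(r,\tilde r)\ge y/(4+y)\ge y/\Lambda(L)$.

**Case $y>J+\ln J$.** The function $ye^{-y}$ decreases for $y\ge1$, so
$$Lye^{2-y}\le e^{-2}\,\frac{J+\ln J}{J}\le1.$$
We show by downward induction that $y_i\ge y-1$ for all $i$. Suppose this holds for all indices $j\ge i$. Then (3) gives $\beta_j\ge y-2$, that is,
$$1-q_j\le e^{2-y}(1-p_j)\qquad(j\ge i). \tag{4}$$
Hence $y-y_{i-1}=\sum_{j\ge i}y_j(1-q_j)\le Lye^{2-y}\le1$, which completes the induction.

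So (4) holds for every $j$. Since $1-p_j\le1-r$,
$$1-\tilde r\le\sum_j(1-q_j)\le Le^{2-y}(1-r).$$
Thus $\beta\ge y-2-\ln L$, and (3) gives $\chi(r,\tilde r)\ge y-J+1\ge y/J\ge y/\Lambda(L)$. ∎

Next we build one perturbation of $p$ that is expensive to detect along every walk. Each edge is raised by an amount that depends on the value at its head, and the values are computed under the raised probabilities. The information along any walk is then bounded by a telescoping sum.

**Lemma 8 (Lower Bound for All Walk Agents).** $c_{\rm walk}\ge H/\Lambda(L)$.

*Proof.* Assume $H>0$. For $y\ge0$, set $\phi_e(y)=p_e$ if $e\in E^*$. Otherwise let $\phi_e(y)\in[p_e,1)$ solve $\chi(p_e,\phi_e(y))=y$. For a parameter $\theta\ge0$, put
$$F_e(x)=x\,\phi_e(\theta x),\qquad x\in[0,1].$$
This map is continuous in $(\theta,x)$, nondecreasing in $x$, and satisfies $F_e(x)\le x$.

Give a route $(e_1,\dots,e_\ell)$ ending at $v_g$ the *value* $F_{e_1}\circ\dots\circ F_{e_\ell}(1)$. Let $U_\theta(u)$ be the largest value of a simple path from $u$ to $v_g$. Here $U_\theta(v_g)=1$, and $U_\theta(u)=0$ if there is no such path. The function $U_\theta(u)$ is continuous in $\theta$.

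For $e=(u,v)$, define $q_e^\theta=\phi_e(\theta U_\theta(v))$. Deleting a cycle never lowers the value of a route, so $U_\theta(u)\ge F_e(U_\theta(v))=q^\theta_eU_\theta(v)$. Therefore every edge satisfies
$$\mathrm{kl}(p_e,q_e^\theta)=\theta\,U_\theta(v)\,(q^\theta_e-p_e)\le\theta\,\big(U_\theta(u)-p_eU_\theta(v)\big). \tag{5}$$

**The critical parameter.** Optimal paths have value $p^*$ for every $\theta$. Suboptimal paths have smaller value when $\theta$ is small. So the closed set $I=\{\theta\ge0:U_\theta(v_s)=p^*\}$ contains positive numbers.

Take a positive $\theta\in I$ and a detour $\delta=(e_1,\dots,e_\ell)$ from $a$ to $b$ with $h(\delta)=H$. Define
$$x_\ell=S(b),\qquad q_i=\phi_{e_i}(\theta x_i),\qquad x_{i-1}=q_ix_i.$$
The value of $\pi_\delta$ is $Q_\delta S(b)\prod_iq_i$, and it is at most $p^*$. Hence $\prod_iq_i\le r^*_\delta$. Lemma 7 with $y_i=\theta x_i$, together with the monotonicity of $\chi$, gives
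$$\theta S(b)\le\Lambda(L)\,\chi(r_\delta,r_\delta^*).$$
So $I$ has a maximum $\theta^*$, and $0<\theta^*\le\Lambda(L)/H$.

**Information at the critical parameter.** Let $\gamma$ be any walk, with nodes $v_0=v_s,v_1,\dots$. Multiply (5) by $Q_i(\gamma)$ and sum over the first $\ell$ edges:
$$\sum_{i\le\ell}Q_i(\gamma)\,\mathrm{kl}(p_{e_i},q^{\theta^*}_{e_i})\le\theta^*\big(p^*-Q_{\ell+1}(\gamma)\,U_{\theta^*}(v_\ell)\big).$$
If $\gamma$ ends at $v_g$ after $\ell$ edges, the right side equals $\theta^*\Delta(\gamma)$. For any other walk, every partial sum is at most $\theta^*p^*=\theta^*\Delta(\gamma)$. Thus
$$K_\gamma(q^{\theta^*})\le\theta^*\Delta(\gamma)\qquad\text{for every walk }\gamma. \tag{6}$$

**Passing to an alternative.** For $\theta>\theta^*$, some path $\pi\in\Psi$ has value above $p^*$. The value of its suffix from a node $v$ is at most $U_\theta(v)$, so the factor contributed by each edge $e$ is at most $q_e^\theta$. Hence $P_{q^\theta}(\pi)>p^*$, and $q^\theta\in\mathrm{Alt}$.

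For every $\theta>0$, the edges with $q_e^\theta\ne p_e$ are the same: those outside $E^*$ whose head can reach $v_g$. Given $\xi>0$, continuity therefore provides $\theta>\theta^*$ such that
$$\mathrm{kl}(p_e,q_e^\theta)\le(1+\xi)\,\mathrm{kl}(p_e,q_e^{\theta^*})\qquad\text{for all }e.$$
By (6) and Lemma 1, every consistent walk agent satisfies $(1+\xi)\theta^*R_p(T)\ge(1-o(1))\ln T$. Letting $\xi\to0$ gives $c_{\rm walk}\ge1/\theta^*\ge H/\Lambda(L)$. ∎

Every path agent is a walk agent, so Lemmas 6 and 8 combine as follows.

**Theorem 9 (Path-Dependent Regret Constants).** Every SRP environment satisfies
$$\frac H{\ln L+\ln(\ln L+4)+8}\ \le\ c_{\rm walk}\ \le\ c_{\rm path}\ \le\ mH.$$

### 5.3 The Price of Simple Paths

**Theorem 10 (Exact Price).** As $m\to\infty$,
$$\mathrm{Price}(m)=(1+o(1))\,m\ln m.$$

*Proof.* Theorem 9 and $L\le m$ give $\mathrm{Price}(m)\le m\Lambda(m)=(1+o(1))\,m\ln m$.

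For the lower bound, fix $B$ and take the funnel with
$$k=\Big\lfloor \frac m{\ln m}\Big\rfloor,\qquad N=\Big\lfloor\frac{m-2k-B-2}{B+2}\Big\rfloor.$$
By (1) it has at most $m$ edges. It has a detour, so $c_{\rm walk}>0$. Lemmas 3 and 4 give
$$\frac{c_{\rm path}}{c_{\rm walk}}\ge\lambda_B\,n\,\mu=\Big(\lambda_B\,\frac B{B+2}\,(1-B^{-3})-o(1)\Big)\,m\ln m.$$
Let $m\to\infty$, and then let $B\to\infty$. ∎

**Remark 1 (Dependence on Path Length).** Suppose we also require $L\le L_0$, where $3\log_2m\le L_0=o(m)$. The same proof with $k=\lfloor L_0/2\rfloor$ shows that the price is then $(1+o(1))\,m\ln L_0$.

### 5.4 Discussion

**Comparison with the PathUCB bound.** The path-level bound of [1] is intended for graphs with polynomially many simple paths. The funnel is such a graph, and the probabilities in Theorem 5 lie in the range $[0.01,0.99]$ used in their experiments. Lemma 4 applies to every instantiation of their Log-Dijkstra scheme. Sharper confidence intervals or posterior sampling therefore cannot recover the factor that LoopTest saves. In the other direction, Theorem 9 shows that closed-loop methods never improve on the optimal simple-path coefficient by more than $m\Lambda(L)$.

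**Limits of complexity measures.** By Theorem 10, both outer inequalities in Theorem 9 are asymptotically tight, on the same instances. One might hope that a finer formula than $H$ or $C(\pi)$ determines $c_{\rm path}$. The next result, proved in Appendix B, shows that any such formula is NP-hard to evaluate.

**Theorem 11 (Hardness).** There are absolute constants $C_1,c_1>0$ such that, given $G$ and rational $p$, it is NP-hard to distinguish $c_{\rm path}\le C_1$ from $c_{\rm path}\ge c_1m$.

**Scope.** The separation concerns regret on individual instances. We do not claim a gap in minimax regret. Where a protocol forbids revisiting a node, path agents remain the right model, and Theorem 10 measures the cost of that rule.

## 6 Conclusion

Restricting SRP to simple paths loses nothing in planning, but it can multiply the optimal logarithmic regret by $(1+o(1))\,m\ln m$, and never by more. The factor $m$ comes from reaching a shared bottleneck from behind. The factor $\ln m$ comes from entering that bottleneck at a random position. The exact price remains open for undirected networks in which both directions of a link share one parameter.

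## Appendix A: Sufficient Exploration (Lemma 2)

The agent below is tuned to $p$ but is consistent on all of $\Theta$, as Definition 2 requires. Edges on no simple path play no role, so delete them. Let $\mathcal B$ be the set of $q\in\Theta$ under which no path of $\Psi^*$ is optimal.

Fix $\xi\in(0,1)$. For an integer $M\ge1$, put $w_\pi=M$ on $\Psi^*$ and $w_\pi=(1+2\xi)\eta_\pi+\xi$ elsewhere. Let $I_M(q)=\sum_\pi w_\pi K_\pi(q)$.

**Choice of $M$.** We claim that $I_M\ge1+\xi$ on $\mathcal B$ for some $M$. If not, choose $q^M\in\mathcal B$ with $I_M(q^M)<1+\xi$ for every $M$. Pass to a subsequence along which $q^M\to q\in[p_{\min},1]^E$ and one path $\pi'\notin\Psi^*$ is optimal for every $q^M$.

Every edge has a coefficient in $I_M$ that is bounded away from zero, so $q_e<1$ for all $e$. The coefficients on $E^*$ tend to infinity, so $q=p$ on $E^*$. Consequently $P_q(\pi')\ge p^*>P(\pi')$, and $\pi'$ has an edge outside $E^*$.

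Raising $q$ on that edge by an arbitrarily small amount gives a member of $\mathrm{Alt}$. By continuity, $\sum_\pi\eta_\pi K_\pi(q)\ge1$. Hence $\liminf I_M(q^M)\ge1+2\xi$ along the subsequence, a contradiction.

**The agent.** Fix such an $M$. Play each $\pi\in\Psi$ exactly $\lceil w_\pi\ln T\rceil$ times, and let $\mathcal L(q)$ be the likelihood of the observations under $q$. *Accept* if $\mathcal L(p)\ge T\mathcal L(q)$ for all $q\in\mathcal B$. Then run UCB1 on $\Psi^*$ after acceptance, and on $\Psi$ otherwise.

**Consistency.** If the true vector $q$ is outside $\mathcal B$, both branches have regret $O(\ln T)$. If $q\in\mathcal B$, then $\mathbb E_q[\mathcal L(p)/\mathcal L(q)]=1$, so the agent accepts with probability at most $1/T$. Its regret is again $O(\ln T)$.

**Regret under $p$.** Let $s_e$ and $f_e$ count the successes and failures of $e$ during the test. Put $n_e=\sum_{\pi\ni e}w_\pi Q_e(\pi)>0$, where $Q_e(\pi)$ is the probability of reaching $e$ along $\pi$. By the law of large numbers, $s_e/\ln T\to n_ep_e$ and $f_e/\ln T\to n_e(1-p_e)$ in probability.

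All terms of
$$-\ln\mathcal L(q)=\sum_e\Big(s_e\ln\frac1{q_e}+f_e\ln\frac1{1-q_e}\Big)$$
are nonnegative. Therefore, uniformly in $q\in\Theta$,
$$-\ln\mathcal L(q)=(1+o_P(1))\,\big(A+I_M(q)\big)\ln T,$$
where $A=-\sum_en_e\big(p_e\ln p_e+(1-p_e)\ln(1-p_e)\big)$.

Since $I_M(p)=0$ and $I_M\ge1+\xi$ on $\mathcal B$, the agent accepts with probability tending to $1$. After acceptance it incurs no regret, and after rejection it incurs $O(\ln T)$. Hence
$$R_p(T)\le\Big(\sum_\pi w_\pi\Delta(\pi)+o(1)\Big)\ln T.$$
Optimal paths contribute nothing to this sum, so letting $\xi\to0$ proves the lemma. ∎

## Appendix B: Hardness (Theorem 11)

The following problem is NP-complete [16]. Given a digraph $D$ and distinct nodes $s_1,t_1,s_2,t_2$, decide whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. We may assume that $s_2$ can reach $t_2$. Let $d$ be the number of nodes of $D$.

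Take the funnel with $B=4$ and $N=d^2$. Remove the chain edges, the return edges and the nodes $u_2,\dots,u_k$. Add $D$, and assign probabilities as follows:

- a new edge $(z,s_1)$ has probability $1/2$;
- a new edge $(u_1,s_2)$ has probability $\varepsilon=1/64$;
- new edges $(t_1,u_1)$ and $(t_2,v_g)$, and all edges of $D$, have probability $1-\frac1{16d}$.

Any $d$ or fewer edges of the last kind have product at least $15/16=\omega$. The graph has $m=\Theta(n)$ edges. Every simple path other than $\pi^*$ contains $(z,s_1)$ or $(u_1,s_2)$, and so has reliability at most $1/8$. Thus $\pi^*$ is the unique optimum, with $p^*=15/64$.

**If disjoint paths exist.** They give a simple path
$$\sigma=(v_s,z,s_1,\dots,t_1,u_1,s_2,\dots,t_2,v_g).$$
It reaches each of $(z,s_1)$ and $(u_1,s_2)$ with probability at least $15/128$. Every $q\in\mathrm{Alt}$ has $q_{(z,s_1)}>15/16$ or $q_{(u_1,s_2)}>15/64$. So $K_\sigma(q)$ is at least a positive absolute constant on $\mathrm{Alt}$, and Lemma 2 gives $c_{\rm path}\le C_1$.

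**If they do not exist.** Then every simple path containing an edge of probability $\varepsilon$ starts with a hub edge and an entry edge. Indeed, any other such path would pass through $s_1,t_1,u_1,s_2,t_2$ in that order, and would supply the disjoint paths.

Define $q^f$ as in Lemma 4, on the edges from $f$ up to and including $(u_1,s_2)$. Some continuation from $s_2$ to $v_g$ inside $D$ has reliability at least $\omega$, so $q^f\in\mathrm{Alt}$ as before. Paths that start with a hub edge satisfy (2) and have gap at least $\omega p^*$. All other simple paths give no information against any $q^f$. Summing Lemma 1 over $f$ gives $c_{\rm path}\ge\lambda_4n\ge c_1m$. ∎
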